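\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathbb L}
\newcommand{\rr}{\mathbb R}
\newcommand{\CO}{\mathcal O}
\newcommand{\CA}{\mathcal A}
\newcommand{\CF}{\mathcal F}
\newcommand{\CU}{\mathcal U}
\newcommand{\CZ}{\mathcal Z}
\newcommand{\CR}{\mathcal R}
\newcommand{\CL}{\mathcal L}
\newcommand{\SF}{\mathscr F}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\sg}{\sigma}
\newcommand{\dl}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\Ga}{\Gamma}
\newcommand{\wdt}{\widetilde}
\newcommand{\qv}[1]{\langle #1\rangle}
\newcommand{\tnorm}[1]{\vert\!\vert\!\vert #1\vert\!\vert\!\vert}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
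\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[State reconstruction from finitely many sensors]{Exact state reconstruction from finitely many sensors for stochastic heat equations with multiplicative noise and jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work shows that multiplicative noise can make the whole state of a stochastic partial differential equation a function of finitely many scalar measurements. Consider a heat equation on an interval driven by space-time white noise with a Lipschitz coefficient $\sigma(x)$. Suppose that $\sigma^2$ is smooth, with derivatives of polynomial growth and at most countably many critical points. The drift and the jumps may be unknown, subject to moment bounds. Then the total mass and the first moment, observed exactly over an arbitrarily short time, determine the current state. So does a single Baire generic sensor. For additive noise with a Lipschitz drift and no jumps, no finite family of linear sensors does. In any space dimension, finitely many sensors, some of them chosen at random, suffice for linear noise whose covariance is H\"older continuous and separates points.

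Two consequences for partially observed control follow. With Lipschitz coefficients and no control in the Wiener term, output feedback performs at least as well as sampled state feedback in the limit of vanishing sensor noise, also for recursive costs. For the linear white noise equation without jumps, stabilizability by state feedback implies stabilizability by nonlinear feedback from two noisy sensors, although every affine feedback from these sensors fails when the state noise is strong.
\end{abstract}
\maketitle

\section{Motivation}\label{sec:mot}

Qian, Yin, Cao, and Zhang \cite{QYCZ} study necessary conditions for the partially observed control of stochastic partial differential equations (SPDEs) with jumps and recursive costs. Their leading example is a harvesting problem. In one space dimension, and with a constant noise intensity $\sg_1\ne0$, the population density solves
\[
dx_t=\big[\tfrac12\Delta x_t+F(x_t)-u_t\big]dt+\sg_1x_t\,dW_t+\int_\Xi\Theta(x_{t-},u_t,\al)\wdt N(d\al,dt)
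\]
on $(0,1)$ with no-flux boundary conditions. Here $W$ is a cylindrical Wiener process and $\wdt N$ is a compensated Poisson random measure. The harvesting rate $u$ must be chosen on the basis of finitely many noisy spatial averages,
\[
dY_t^j=\Big(\int_0^1h_j(\xi)x_t(\xi)\,d\xi\Big)dt+\e\,dB_t^j,\qquad j=1,\dots,d.
\]

A maximum principle describes how to use this information. It does not say how much has been lost by not seeing the state, or whether the loss comes from the number of sensors or from their noise. Infinitely many Brownian motions drive the state, and only $d$ scalar processes are recorded. Linear filtering theory therefore suggests that most of the state stays hidden even when $\e=0$.

For this model the suggestion is wrong. Take $h_1=1$ and $h_2(\xi)=\xi$. Formally,
\[
\frac d{dt}\Big[\int\xi^ix^j\,d\xi,\int\xi^kx^l\,d\xi\Big]^c_t=jl\,\sg_1^2\int\xi^{i+k}x_t^{j+l}\,d\xi,
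\]
where $[\cdot,\cdot]^c$ is the continuous part of the quadratic covariation. The covariation of two observed processes is itself observed. Starting from the two outputs, one thus obtains $\int\xi^ix_t^j\,d\xi$ for all $0\le i\le j$. These are the moments of the planar curve $\xi\mapsto(x_t(\xi),\xi x_t(\xi))$, and they determine $x_t$.

The usual It\^o formula does not apply to these functionals, because its trace term is infinite. We justify the computation, extend its conclusion to nonlinear noise coefficients, to one sensor, and to correlated noise in higher dimensions, and draw the consequences for control.

\section{Prelude and notation}\label{sec:pre}

Let $\CO\subset\rr^n$ be a bounded smooth domain and $H=L^2(\CO)$, with norm $|\cdot|$ and inner product $\qv{\cdot,\cdot}$. Let $A=\frac12\Delta$ with Neumann boundary conditions, let $S_t=e^{tA}$, and let $p_t$ be the kernel of $S_t$. We write $\HH=\bigcap_{p<\infty}L^p(\CO)$, a Fr\'echet space. The smooth functions on $\rr$ all of whose derivatives have polynomial growth form the class $C^\infty_{\rm pol}$.

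The stochastic basis $(\Omega,\CF,\{\CF_t\},\PP)$ satisfies the usual conditions. It carries three independent noises: a cylindrical Wiener process $W$ on a Hilbert space $E$, a Brownian motion $B$ in $\rr^d$, and a Poisson random measure $N$ with compensator $\pi(d\al)dt$, where $\pi$ is a $\sg$-finite measure on $\Xi$. We fix a nonnegative $\rho\in L^2(\pi)\cap L^\infty(\pi)$. For a real or $H$-valued random variable $X$, put $\|X\|_p=(\EE|X|^p)^{1/p}$. For a random field, put $[X]_p=\operatorname{ess\,sup}_\xi\|X(\xi)\|_p$. Constants denoted by $C$ may change from line to line.

\subsection{Formulation}
We consider the equation
\begin{equation}\label{sys}
x_t=S_tx_0+\int_0^tS_{t-s}b_s\,ds+\int_0^tS_{t-s}G(x_s)\,dW_s+\int_0^t\!\!\int_\Xi S_{t-s}\theta_s(\al)\wdt N(d\al,ds).
\end{equation}

\begin{ass}\label{ass}
One of the following holds.
\begin{itemize}
\item[(W)] \emph{White noise.} $\CO=(0,1)$, $E=H$, and $G(v)$ is multiplication by $\sg(v(\cdot))$. The function $\sg$ is Lipschitz, $a:=\sg^2$ belongs to $C^\infty_{\rm pol}$, and $a'$ has at most countably many zeros.
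\item[(C)] \emph{Correlated linear noise.} The dimension $n$ is arbitrary, $E=\ell^2$, and $(G(v)c)(\xi)=v(\xi)\,c\cdot e(\xi)$. The map $e:\overline\CO\to\ell^2$ is injective, and the covariance $\kappa(\xi,\eta)=e(\xi)\cdot e(\eta)$ is $\beta$-H\"older continuous for some $\beta\in(0,1]$.
\end{itemize}
\end{ass}

The last condition in (W) holds whenever $a$ is real analytic and not constant. Injectivity in (C) means that no two points of $\overline\CO$ receive the same noise.

\begin{defn}\label{def:signal}
A \emph{signal} is a predictable $H$-valued process $x$ on $[0,T]$ that satisfies \eqref{sys} for some predictable $b$ and $\theta$ such that, for every $p\ge2$,
\begin{equation}\label{mom}
[x_s]_p+\|b_s\|_p\le C_p,\qquad[\theta_s(\al)]_p\le C_p\,\rho(\al),\qquad s\in[0,T],\ \al\in\Xi.
\end{equation}
\end{defn}

No structure is imposed on $b$ and $\theta$. They may contain controls, random coefficients, or a logistic reaction term, as long as \eqref{mom} holds. By the It\^o isometries and dominated convergence, $s\mapsto x_s$ is continuous in $L^2(\Omega;H)$. By interpolation with \eqref{mom}, it is continuous in every space $\LL^p:=L^p(\Omega\times\CO)$, $p<\infty$.

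Given sensors $h=(h_1,\dots,h_d)\in H^d$, the exact output and the observation are
\begin{equation}\label{ob}
\zeta_t=\qv{h,x_t}:=\big(\qv{h_j,x_t}\big)_{j\le d},\qquad Y_t^\e=\int_0^t\zeta_s\,ds+\e B_t.
\end{equation}
Let $\CZ_{s,t}$ be the completed $\sg$-field generated by $\zeta_r$, $s<r\le t$.

\begin{defn}
A signal is \emph{reconstructible from $h$} if $x_t$ is $\CZ_{s,t}$-measurable for all $0\le s<t\le T$.
\end{defn}

In that case $x_t$ is an $L^2$-limit of bounded continuous functions of finitely many values $Y_s^0$, $s\le t$. Since $Y^\e\to Y^0$, the nonlinear filter becomes exact:
\begin{equation}\label{filter}
\lim_{\e\to0}\big\|x_t-\EE[x_t\mid Y_s^\e,\ s\le t]\big\|_2=0,\qquad 0<t\le T.
\end{equation}

The question of when a filter becomes exact goes back to Kwakernaak and Sivan \cite{KS}. In the linear Gaussian case it requires at least as many outputs as independent driving noises. Zeitouni and Dembo \cite{ZD} treated a class of nonlinear diffusions. Van Handel \cite{vH} gave an abstract characterization for ergodic signals and an explicit one for finite state spaces. For SPDEs with finitely many sensors, filter stability is studied in \cite{TvH}, and parameter estimation under multiplicative noise in \cite{JR}.

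It is well known that the quadratic variation of an observation carries information. Joannides and LeGland \cite{JL} and Crisan, Kouritzin, and Xiong \cite{CKX} discuss this for finite-dimensional filters. Yor \cite{Yor} used iterated brackets to identify the filtrations of quadratic Brownian martingales in $\rr^n$. These are the closest precedents for our method. The algebra defined below plays the role of the observation space of Hermann and Krener \cite{HK}. For output feedback in finite-dimensional systems with multiplicative noise, see \cite{GGLS,MS}. We know of no earlier result in which finitely many linear sensors determine the state of an SPDE driven by space-time white noise.

The paper makes the following contributions.
\begin{itemize}
\item[(1)] Under (W), every signal is reconstructible from two explicit sensors, such as $1$ and $\xi$. It is also reconstructible from any single sensor in a dense $G_\dl$ subset of $\HH$ that does not depend on $\sg$ (Theorem~\ref{thm:W}). For additive white noise with a Lipschitz drift and no jumps, no finite family of sensors works (Proposition~\ref{prop:add}).
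\item[(2)] Under (C), each signal is reconstructible from $1,\xi_1,\dots,\xi_n$ and almost every choice of $m>n/\beta$ further sensors. The exceptional set may depend on the signal. For a Gaussian covariance and nonnegative signals, the first $n+1$ sensors suffice (Theorem~\ref{thm:C}).
\item[(3)] For Lipschitz forward-backward control problems with jumps, bounded controls, and no control in $G$, feedback from these sensors performs at least as well as sampled state feedback in the limit $\e\to0$. For nonrecursive costs, the value converges to the full information value (Theorem~\ref{thm:value}).
\item[(4)] For the linear white noise equation without jumps, a separation principle for mean-square stabilization holds at every fixed level of sensor noise. For strong state noise, no affine controller can achieve it (Theorems~\ref{thm:stab} and~\ref{thm:lin}).
\end{itemize}

Section~\ref{sec:white} treats white noise. It relies on a covariation formula that is proved in Section~\ref{sec:cov}. Section~\ref{sec:col} treats correlated noise, and Section~\ref{sec:control} contains the results on control.

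\section{Reconstruction under white noise}\label{sec:white}

\subsection{The observation algebra}
This subsection covers both cases of Assumption~\ref{ass}. Under (W), let $\SF$ be the linear span of the functionals
\[
\Phi(v)=\int_0^1k\,\varphi(v)\,d\xi,\qquad k\in\HH,\quad\varphi\in C^\infty_{\rm pol}.
\]
They are defined for $v\in\HH$, and $\nabla\Phi(v)=k\varphi'(v)$. Under (C), let $\SF$ be the space of continuous polynomials on $H$. In both cases $\SF$ is closed under
\[
\Ga(\Phi,\Psi)(v):=\qv{G(v)^*\nabla\Phi(v),\,G(v)^*\nabla\Psi(v)}_E.
\]
Under (W) this operation reads
\begin{equation}\label{GaW}
\Ga\Big(\int k_1\varphi_1,\int k_2\varphi_2\Big)(v)=\int k_1k_2\,(a\varphi_1'\varphi_2')(v)\,d\xi.
\end{equation}
Let $h_j\in\HH$ under (W), and $h_j\in H$ under (C). Define $\CA_h$ as the smallest linear subspace of $\SF$ that contains the functionals $\qv{h_j,\cdot}$ and is closed under $\Ga$.

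\begin{prop}\label{prop:cov}
Let $x$ be a signal, $\Phi,\Psi\in\SF$, and $0<t\le T$. With both limits taken in probability,
\begin{equation}\label{cov}
\Ga(\Phi,\Psi)(x_t)=\lim_{\tau\downarrow0}\lim_{\dl\downarrow0}\frac1{\tau\dl}\int_{t-\tau}^{t-\dl}\big(\Phi(x_{r+\dl})-\Phi(x_r)\big)\big(\Psi(x_{r+\dl})-\Psi(x_r)\big)dr.
\end{equation}
\end{prop}

The proof is given in Section~\ref{sec:cov}. Formula \eqref{cov} makes no reference to $x_0$, $b$, or $\theta$, and so neither does the reconstruction below.

\begin{lem}\label{lem:crit}
Let $\CR$ be a Borel subset of $H$, contained in $\HH$ under {\rm(W)}, whose points are separated by $\CA_h$. If $\PP(x_t\in\CR)=1$ for almost every $t$, then the signal $x$ is reconstructible from $h$.
\end{lem}

\begin{proof}
Fix $s<t$. Consider those $\Phi\in\SF$ for which $\Phi(x_r)$ is $\CZ_{s,t}$-measurable for every $r\in(s,t]$. They form a linear space that contains the $\qv{h_j,\cdot}$ and, by \eqref{cov}, is closed under $\Ga$. Hence it contains $\CA_h$.

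The space $\CA_h$ is spanned by a countable family $(\Phi_i)$. The Borel map $v\mapsto(\Phi_i(v))_i$ is injective on $\CR$, so it has a Borel inverse by the Lusin--Souslin theorem \cite[Theorem 15.1]{Kec}. Thus $x_r$ is $\CZ_{s,t}$-measurable for almost every $r\in(s,t)$. Now let $r\uparrow t$.
\end{proof}

\subsection{Separation of states}
Assume (W) in this subsection. For $r$ in a bounded interval, the method of images gives
\begin{equation}\label{gauss}
\big(p_r+r|\partial_rp_r|+r^{1/2}|\partial_\xi p_r|\big)(\xi,\eta)\le Cr^{-1/2}e^{-|\xi-\eta|^2/(4r)}.
\end{equation}

\begin{lem}\label{lem:holder}
For every signal and every $t>0$, we have $x_t\in C^{1/5}[0,1]$ almost surely.
\end{lem}

\begin{proof}
Define $x_t(\xi)$ by writing \eqref{sys} with the kernel $p$. Put $l=|\xi-\xi'|$ and $D_r=p_r(\xi,\cdot)-p_r(\xi',\cdot)$. By \eqref{gauss}, $|D_r|_{L^1}+r^{1/4}|D_r|\le C\min(1,lr^{-1/2})$. The inequalities of Burkholder, Kunita, and Minkowski, together with \eqref{mom}, bound $\EE|x_t(\xi)-x_t(\xi')|^4$ by
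\[
C\Big[|D_t|_{L^1}^4+\Big(\int_0^t|D_r|\,dr\Big)^4+\Big(\int_0^t|D_r|^2dr\Big)^2+\int_0^t|D_r|_{L^1}^4dr\Big]\le C_t\,l^2.
\]
Kolmogorov's criterion gives every H\"older exponent below $1/4$.
\end{proof}

For a nonlinear $\sg$, repeated use of \eqref{GaW} produces higher and higher derivatives of $a$. The next identity removes them. The underlying differential algebra has been studied for its own sake in \cite{DI}.

\begin{lem}\label{lem:rec}
For $k\in\operatorname{span}\{h_1,\dots,h_d\}$ and $m\ge0$, the functional
\[
P_m^k(v):=\int_0^1k^{m+2}\,a(v)\,a'(v)^m\,d\xi
\]
belongs to $\CA_h$.
\end{lem}

\begin{proof}
Let $\ell=\qv{k,\cdot}$. Then $P_0^k=\Ga(\ell,\ell)$ and $P_1^k=\Ga(\ell,P_0^k)$. For $m\ge1$, put $\Upsilon(v)=\int k^{m+3}(a^2a'^{\,m-1}a'')(v)\,d\xi$. By \eqref{GaW},
\[
\Ga(\ell,P_m^k)=P_{m+1}^k+m\Upsilon,\qquad\Ga(P_0^k,P_{m-1}^k)=P_{m+1}^k+(m-1)\Upsilon.
\]
Therefore $P_{m+1}^k=m\,\Ga(P_0^k,P_{m-1}^k)-(m-1)\,\Ga(\ell,P_m^k)$, and the claim follows by induction.
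\end{proof}

\begin{lem}\label{lem:const}
Let $v,w\in C[0,1]$ satisfy
\begin{equation}\label{jets}
(aa')(v)=(aa')(w)\quad\text{and}\quad(aa'^{\,2})(v)=(aa'^{\,2})(w)\quad\text{on }[0,1].
\end{equation}
Then $v-w$ is constant.
\end{lem}

\begin{proof}
On the open set $D=\{(aa')(v)\ne0\}$, \eqref{jets} gives $a'(v)=a'(w)\ne0$ and $a(v)=a(w)$. On a small interval $I$ around a point of $D$, we can write $v=\iota_1(a(v))$ and $w=\iota_2(a(v))$ with local inverses $\iota_1,\iota_2$ of $a$. Their derivatives agree on the interval $a(v(I))$, so $v-w$ is constant on $I$. Hence $v-w$ takes countably many values on $D$.

Since $a\ge0$, every zero of $a$ is a zero of $a'$. Outside $D$, both $v$ and $w$ therefore take values in the countable set $\{a'=0\}$. Thus the continuous function $v-w$ has countable range and must be constant.
\end{proof}

For a single sensor we use profiles whose high powers concentrate near any prescribed point.

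\begin{lem}\label{lem:baire}
Let $\mathcal G$ be the set of $h\in\HH$ with $\int h\,d\xi\ne0$ and the following property: for each rational $\xi_0\in(0,1)$, there are infinitely many $m$ such that
\begin{equation}\label{peak}
\int_0^1|h|^j\,|\xi-\xi_0|^{1/5}d\xi<m^{-m}\int_0^1h^j\,d\xi\qquad\text{for }j=m+2\text{ and }j=m+3.
\end{equation}
Then $\mathcal G$ is a dense $G_\dl$ subset of $\HH$.
\end{lem}

\begin{proof}
Fix $\xi_0$ and $m_0$. The set of $h$ satisfying \eqref{peak} for some $m\ge m_0$ is open. To see that it is dense, take a bounded function $h^0$, an exponent $p<\infty$, and $m\ge\max(m_0,2p)$. Let $h^l$ equal $l^{-2/(m+2)}$ on $[\xi_0,\xi_0+l]$ and $h^0$ elsewhere. Then $h^l\to h^0$ in $L^p$ as $l\to0$. For both values of $j$, the number $c_l=l^{1-2j/(m+2)}$ tends to infinity. The two integrals in \eqref{peak} are at most $l^{1/5}c_l+O(1)$ and equal to $c_l+O(1)$, respectively. So $h^l$ satisfies \eqref{peak} for small $l$. The set $\{\int h\ne0\}$ is also open and dense, and Baire's theorem applies.
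\end{proof}

\subsection{The reconstruction theorem}
We come to the main result.

\begin{thm}\label{thm:W}
Assume {\rm(W)} and one of the following.
\begin{itemize}
\item[\rm(i)] $d=2$, $h_1,h_2\in C[0,1]$, $h_1>0$, and $h_2/h_1$ is strictly monotone.
\item[\rm(ii)] $d=1$ and $h\in\mathcal G$.
\item[\rm(iii)] $d=1$, $h$ is continuous, positive, and strictly monotone, and $a(r)=\sg_0^2+\sg_1^2r^2$ with $\sg_0\sg_1\ne0$.
\end{itemize}
Then $\CA_h$ separates the points of $C^{1/5}[0,1]$, and every signal is reconstructible from $h$. In particular, \eqref{filter} holds.
\end{thm}

\begin{proof}
The set $C^{1/5}[0,1]$ is $\sg$-compact in $H$. By Lemmas~\ref{lem:crit} and~\ref{lem:holder}, it is enough to prove the separation. Let $v,w\in C^{1/5}[0,1]$ satisfy $\Phi(v)=\Phi(w)$ for all $\Phi\in\CA_h$.

\textbf{Case (i).} Put $\varrho=h_2/h_1$, $c_v=h_1^2a(v)$, and $z_v=h_1a'(v)$. For $k=h_1+\la h_2$,
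\[
P_m^k(v)=\int(1+\la\varrho)^{m+2}\,z_v^m\,c_v\,d\xi.
\]
Comparing coefficients of $\la$, we see that $\int\varrho^jz_v^mc_v\,d\xi=\int\varrho^jz_w^mc_w\,d\xi$ for $0\le j\le m$. These are all the moments of the image of $c_v\,d\xi$ under $(z_v,\varrho z_v)$ and of the corresponding measure for $w$. Both measures have compact support in $\rr^2$, so they coincide. Integrate $(s_1,s_2)\mapsto s_1^if(s_2/s_1)\mathbf 1_{s_1\ne0}$, with $f$ bounded and Borel, to get
\[
\int f(\varrho)\,z_v^i\,c_v\,d\xi=\int f(\varrho)\,z_w^i\,c_w\,d\xi,\qquad i=1,2.
\]
Since $\varrho$ is injective, \eqref{jets} follows. By Lemma~\ref{lem:const}, $v-w$ is constant. The constant is zero because $\qv{h_1,v-w}=0$.

\textbf{Case (ii).} Fix a rational $\xi_0$, and put $(c,z)=(a,a')(v(\xi_0))$ and $(\bar c,\bar z)=(a,a')(w(\xi_0))$. The $C^{1/5}$ norms of $(aa'^{\,i})(v)$ and $(aa'^{\,i})(w)$ are at most $C^{i+1}$. Let $m$ satisfy \eqref{peak}. Dividing $P_i^h(v)=P_i^h(w)$ by $\int h^{i+2}d\xi$ gives
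\[
|cz^i-\bar c\bar z^{\,i}|\le2C^{i+1}m^{-m},\qquad i=m,\ m+1.
\]
Suppose $cz\ne0$. Divide by $cz^m$ and let $m\to\infty$ along such values. Then $\bar c\bar z^m/(cz^m)\to1$ and $\bar c\bar z^{m+1}/(cz^m)\to z$. Hence $\bar z=z$ and $\bar c=c$. The same conclusion holds if $\bar c\bar z\ne0$. So \eqref{jets} holds at $\xi_0$ in all cases, and then everywhere by continuity. Lemma~\ref{lem:const} and $\int h\,d\xi\ne0$ give $v=w$.

\textbf{Case (iii).} Let $\ell=\qv{h,\cdot}$ and $\Upsilon_j(v)=\int h^{2j}a(v)\,d\xi$, so that $\Upsilon_1=\Ga(\ell,\ell)$. Since $2aa''-a'^{\,2}=4\sg_0^2\sg_1^2$, formula \eqref{GaW} gives
\[
2\,\Ga\big(\ell,\Ga(\ell,\Upsilon_j)\big)-3\,\Ga(\Upsilon_1,\Upsilon_j)=4\sg_0^2\sg_1^2\,\Upsilon_{j+1}.
\]
Thus $\CA_h$ contains every $\Upsilon_j$, and hence every $\Ga(\ell,\Upsilon_j)=\int h^{2j+1}aa'$ with $j\ge1$. Polynomials in $h^2$ are dense in $C[0,1]$, so $(aa')(v)=(aa')(w)$. Here $aa'$ is strictly increasing, and $v=w$.
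\end{proof}

Some dependence of $\sg$ on the state is necessary.

\begin{prop}\label{prop:add}
Let $\CO=(0,1)$ and $E=H$. Let $x$ solve $dx=(Ax+F(x))dt+\sg_0\,dW$, with $x_0\in H$, a Lipschitz map $F:H\to H$, and a constant $\sg_0\ne0$. For all $d$, all $h\in H^d$, and all $t>0$, the state $x_t$ is not $\CZ_{0,t}$-measurable.
\end{prop}

\begin{proof}
Choose a nonzero $\chi\in D(A)$ with $\qv{h,\chi}=0$. The process $x_s'=x_s+s\chi$ has the same output as $x$. It solves the same equation with $dW_s$ replaced by
\[
dW_s+\sg_0^{-1}\big(\chi-sA\chi+F(x_s)-F(x_s')\big)ds.
\]
The shift is bounded in $H$. By Girsanov's theorem and uniqueness in law, $x$ and $x'$ have equivalent laws on $[0,t]$. If $x_t=R(\zeta|_{[0,t]})$ almost surely for a Borel map $R$, then also $x_t'=R(\zeta|_{[0,t]})$ almost surely. This contradicts $t\chi\ne0$.
\end{proof}

\begin{rem}
Consider the white noise equation with a Lipschitz reaction term, a bounded initial state, and no jumps. Let $\sg\not\equiv0$ be Lipschitz with $\sg^2\in C^\infty_{\rm pol}$ real analytic. The two results above give a dichotomy: one sensor suffices if $\sg$ is not constant, and no finite number suffices if it is. The sensors in $\mathcal G$ are unbounded. We do not know whether one smooth sensor can suffice when $\sg$ is linear.
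\end{rem}

\section{Quadratic covariation for SPDEs with jumps}\label{sec:cov}

Here we prove Proposition~\ref{prop:cov}. We show that $\Phi(x_t)$ is a martingale plus a process of zero quadratic variation in the sense of \cite{RV}. The starting point is the idea behind the mild It\^o formula of \cite{DJR}. Related results are the It\^o formula of \cite{Zam} for additive white noise, and the computation in \cite{FT} of the covariation of a function of the state with the driving noise.

\subsection{A Volterra representation}
Fix a signal $x$ and $\Phi\in\SF$. For $0<r\le2T$ and $0\le s\le T$, put $X=S_rx_s$ and $\vartheta=S_r\theta_s(\al)$, and define
\begin{align*}
K_1(r,s)&=G(x_s)^*S_r\nabla\Phi(X),\qquad K_2(r,s)=\Phi(X+\vartheta)-\Phi(X),\\
K_3(r,s)&=\qv{\nabla\Phi(X),S_rb_s}+\int_\Xi\big(K_2(r,s)-\qv{\nabla\Phi(X),\vartheta}\big)\pi(d\al),\\
K_4(r,s)&=\tfrac12\operatorname{Tr}\big[G(x_s)^*S_r\nabla^2\Phi(X)S_rG(x_s)\big].
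\end{align*}
The kernels $K_1$ and $K_2$ also make sense at $r=0$. Under (W), for $\Phi=\int k\varphi$, the trace means
\begin{equation}\label{K4}
K_4(r,s)=\frac1{2\sqrt r}\int k\,\varphi''(X)\,\Sigma_r[a(x_s)]\,d\xi,\qquad\Sigma_rf(\xi):=\sqrt r\int p_r(\xi,\eta)^2f(\eta)\,d\eta.
\end{equation}
We measure $K_1$ in $L^2(\Omega;E)$, $K_2$ in $L^2(\Omega\times\Xi)$, and $K_3,K_4$ in $L^2(\Omega)$. All these norms are denoted by $\|\cdot\|$, and $\tnorm K:=\|K\|+r\|\partial_rK\|$.

\begin{lem}\label{lem:volt}
For each $t\in(0,T]$, almost surely,
\begin{equation}\label{volt}
\begin{aligned}
\Phi(x_t)={}&\Phi(S_tx_0)+\int_0^t\qv{K_1(t-s,s),dW_s}_E+\int_0^t\!\!\int_\Xi K_2(t-s,s)\wdt N(d\al,ds)\\
&+\int_0^t(K_3+K_4)(t-s,s)\,ds.
\end{aligned}
\end{equation}
Moreover, $\|\partial_t\Phi(S_tx_0)\|\le C/t$, and
\begin{gather}
\tnorm{K_i(r,s)}\le C\quad(i=1,2,3),\qquad\lim_{r\to0}\|K_i(r,s)-K_i(0,s)\|=0\quad(i=1,2),\label{b1}\\
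\tnorm{K_4(r,s)}\le Cr^{-1/2},\qquad\tnorm{K_4(r,s)-K_4(r,s')}\le r^{-1/2}\varpi(|s-s'|),\label{b2}
\end{gather}
where $\varpi$ is bounded and nondecreasing, with $\varpi(0+)=0$.
\end{lem}

\begin{proof}
By \eqref{sys}, the process $S_{t-s}x_s$, $0\le s\le t$, has a semimartingale version with differential
\[
S_{t-s}b_s\,ds+S_{t-s}G(x_s)\,dW_s+\int_\Xi S_{t-s}\theta_s(\al)\wdt N(d\al,ds).
\]
Under (C), \eqref{volt} is It\^o's formula in $H$ for the polynomial $\Phi$. Under (W), the value of this process at $\xi$ is a real semimartingale on $[0,t]$, because $|p_r(\xi,\cdot)|^2\le Cr^{-1/2}$. Apply the scalar It\^o formula with $\varphi$, multiply by $k(\xi)$, and integrate in $\xi$. By \eqref{mom}, the stochastic integrals have second moments bounded uniformly in $\xi$. So the stochastic Fubini theorem applies and yields \eqref{volt}.

We turn to the bounds, first under (W). By \eqref{gauss} and Schur's test, the operators
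\[
S_r,\qquad r\partial_rS_r,\qquad\Sigma_r,\qquad r\partial_r\Sigma_r
\]
are bounded on each $L^p(0,1)$, and hence on $\LL^p$, uniformly in $r\le2T$. Write $K_2$ and the integrand in $K_3$ by Taylor's formula with integral remainder, of first and second order in $\vartheta$. Then each of $K_1,K_2,K_3,r^{1/2}K_4$, and $\Phi(S_rx_0)$, as well as its image under $r\partial_r$, is built from $k$, $x_s$ or $x_0$, $\theta_s$, and $b_s$ by products, the four operators above, and composition with $\sg$ or with functions in $C^\infty_{\rm pol}$.

H\"older's inequality and \eqref{mom} now give the uniform bounds. The factor $b_s$ occurs only once, inside an inner product in $H$, so its $L^4(\Omega;H)$ norm is enough. The jump terms carry a factor $\rho(\al)$ in $K_2$ and $\rho(\al)^2$ in $K_3$. The limits in \eqref{b1} follow from the strong continuity of $S_r$ on $\LL^p$ and dominated convergence in $\al$. Finally, the mean value theorem and H\"older's inequality, applied to \eqref{K4} and its $r$-derivative, give the second bound in \eqref{b2} with
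\[
\varpi(\dl)=C\sup_{|s-s'|\le\dl}\|x_s-x_{s'}\|_{\LL^4}.
\]

Under (C), the same argument runs in the spaces $L^p(\Omega;H)$. Indeed, $S_r$ and $r\partial_rS_r$ are contractions on $H$, the map $G$ is bounded and linear from $H$ into the Hilbert--Schmidt operators, and all derivatives of $\Phi$ have polynomial growth.
\end{proof}

\subsection{The remainder has zero quadratic variation}
Define the square integrable martingale
\[
M_t^\Phi=\int_0^t\qv{K_1(0,s),dW_s}_E+\int_0^t\!\!\int_\Xi K_2(0,s)\wdt N(d\al,ds),
\]
and put $Z_t=\Phi(x_t)-M_t^\Phi$.

\begin{lem}\label{lem:zero}
For every $t_0>0$, we have $\dl^{-1}\int_{t_0}^{T-\dl}\|Z_{t+\dl}-Z_t\|^2dt\to0$ as $\dl\to0$.
\end{lem}

\begin{proof}
We treat the terms of \eqref{volt} separately.

\textbf{Step 1: Regular terms.} The increments of $\Phi(S_tx_0)$ have norm $O(\dl/t_0)$. By \eqref{b1}, those of the $K_3$ term have norm at most $C\dl+C\int_0^T\min(1,\dl/r)\,dr=o(\sqrt\dl)$.

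\textbf{Step 2: Stochastic integrals.} For $i=1,2$, put $\bar K_i(r,s)=K_i(r,s)-K_i(0,s)$ for $r>0$, and $\bar K_i(r,s)=0$ for $r\le0$. Use the It\^o isometry and substitute $t=s+\dl\la$. The contribution of the $i$th term is then at most
\[
\int_0^T\!\!\int_{-1}^{T/\dl}\big\|\bar K_i(\dl\la+\dl,s)-\bar K_i(\dl\la,s)\big\|^2d\la\,ds.
\]
By \eqref{b1}, the integrand is at most $C\min(1,\la^{-2})$ and tends to zero pointwise. So the integral tends to zero.

\textbf{Step 3: The trace term.} The first bound in \eqref{b2} alone gives increments of order $\sqrt\dl$, which is not enough. We therefore freeze the second argument. Fix $t$ and put $\bar K_4(r,s)=K_4(r,s)-K_4(r,t)$. For $t'\in\{t,t+\dl\}$,
\[
\int_0^{t'}K_4(t'-s,s)\,ds=\int_0^{t'}K_4(r,t)\,dr+\int_0^{t'}\bar K_4(t'-s,s)\,ds.
\]
By \eqref{b2}, the increment from $t$ to $t+\dl$ has norm at most
\[
C\dl\,t_0^{-1/2}+C\sqrt\dl\,\varpi(\dl)+C\int_0^T\min\big(r^{-1/2},\dl r^{-3/2}\big)\varpi(r)\,dr.
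\]
After the substitution $r=\dl\la$, dominated convergence shows that the last term is $o(\sqrt\dl)$. The bound is uniform in $t\ge t_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
Fix $\tau<t$. We have $\|M^\Phi_{r+\dl}-M^\Phi_r\|^2\le C\dl$, and likewise for $\Psi$. By Lemma~\ref{lem:zero} and the Cauchy--Schwarz inequality, we may replace $\Phi(x)$ and $\Psi(x)$ by $M^\Phi$ and $M^\Psi$ in the inner limit.

The resulting integral, divided by $\dl$, is an average over $\la\in[0,1)$ of the sums of products of increments along the grids $t-\tau+(\la+i)\dl$, $i\ge0$. Each sum omits two end intervals, whose contribution is $O(\dl)$ in $L^1$. For square integrable martingales, such sums converge in $L^1$ to the covariation along every sequence of deterministic partitions with vanishing mesh. The convergence is therefore uniform in $\la$, and the inner limit in \eqref{cov} equals
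\[
\frac1\tau\int_{t-\tau}^t\Ga(\Phi,\Psi)(x_s)\,ds+\frac1\tau\int_{t-\tau}^t\!\int_\Xi K_2^\Phi(0,s)K_2^\Psi(0,s)\,N(d\al,ds).
\]

The first term tends to $\Ga(\Phi,\Psi)(x_t)$ by the continuity of $s\mapsto x_s$ in $\LL^p$. For the second, take $\Xi'\subset\Xi$ with $\pi(\Xi')<\infty$. With probability $1-O(\tau)$, the measure $N$ has no point in $\Xi'\times(t-\tau,t]$. The part over $\Xi\setminus\Xi'$ has $L^1$ norm at most $C\int_{\Xi\setminus\Xi'}\rho^2d\pi$, which can be made arbitrarily small. Hence the second term tends to zero in probability.
\end{proof}

\section{Reconstruction under correlated noise}\label{sec:col}

Assume (C), and put $Qf(\xi)=\int_\CO\kappa(\xi,\eta)f(\eta)\,d\eta$ for $f\in L^1(\CO)$. For $\Phi\in\SF$, define $q_\Phi(v)=Q(v\nabla\Phi(v))\in C(\overline\CO)$. Then
\begin{equation}\label{GaC}
\Ga(\Phi,\Psi)(v)=D\Psi(v)\big[v\,q_\Phi(v)\big].
\end{equation}
The operation $\Ga$ is now nonlocal. We recover local expressions by iterating the familiar fact that a Hessian can be written in terms of the carr\'e du champ; see \cite{BGL}.

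\begin{lem}\label{lem:star}
For $j\le d$, $m\ge0$, and $\Phi_1,\dots,\Phi_m\in\CA_h$, the functional
\[
I_m(\Phi_1,\dots,\Phi_m)(v):=\int_\CO h_j\,v\prod_{i=1}^mq_{\Phi_i}(v)\,d\xi
\]
belongs to $\CA_h$.
\end{lem}

\begin{proof}
Fix $v\in H$. For $c\in\ell^2$, put $v_c=v\exp(c\cdot e)$ and $f(c)=\Phi(v_c)$. Then $f$ is smooth, $q_\Phi(v_c)=\nabla f(c)\cdot e$, and $\Ga(\Phi,\Phi)(v_c)=|\nabla f(c)|^2$. The identity $\nabla^2f\,\nabla f=\frac12\nabla|\nabla f|^2$ at $c=0$ thus reads
\[
Dq_\Phi(v)\big[v\,q_\Phi(v)\big]=\tfrac12\,q_{\Ga(\Phi,\Phi)}(v).
\]
With \eqref{GaC} and the product rule, this gives
\[
\Ga\big(\Phi,I_m(\Phi,\dots,\Phi)\big)=I_{m+1}(\Phi,\dots,\Phi)+\frac m2\,I_m\big(\Ga(\Phi,\Phi),\Phi,\dots,\Phi\big).
\]
We have $I_0=\qv{h_j,\cdot}$, and $I_{m+1}$ is symmetric and multilinear. The claim follows by induction and polarization.
\end{proof}

For $v\in H$, consider the continuous map $\mathbf q_v=(Q(h_iv))_{i\le d}:\overline\CO\to\rr^d$. Let $\operatorname{supp}v$ be the closed support of $|v|\,d\xi$. A point $\xi\in\operatorname{supp}v$ is \emph{double} if $\mathbf q_v(\xi')=\mathbf q_v(\xi)$ for some other $\xi'\in\operatorname{supp}v$. Let $\CR_h$ be the set of $v$ whose double points form a Lebesgue null set.

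The set of triples $(h,v,\xi)$ with $\xi$ double is the projection of a Borel set with $\sg$-compact sections. Such a projection is Borel \cite[Theorem 18.18]{Kec}. Hence $\{(h,v):v\in\CR_h\}$ is Borel.

\begin{lem}\label{lem:sepC}
If the sensors include $1,\xi_1,\dots,\xi_n$, then $\CA_h$ separates the points of $\CR_h$.
\end{lem}

\begin{proof}
Suppose $\CA_h$ does not separate $v,w\in\CR_h$. Let $\nu_0$ and $\nu_i$ be the images of $v\,d\xi$ and $\xi_iv\,d\xi$ under $\mathbf q_v$. These signed measures have compact support. By Lemma~\ref{lem:star}, their moments are values at $v$ of elements of $\CA_h$. So $w$ gives the same measures.

Off a null set, $\mathbf q_v$ is injective on $\operatorname{supp}v$ and has a Borel left inverse $\iota^v:\rr^d\to\overline\CO$. Define $\iota^w$ in the same way. Then $\nu_i=\iota_i^v\,\nu_0=\iota_i^w\,\nu_0$ for $i\le n$, so $\iota^v=\iota^w$ almost everywhere for $|\nu_0|$. The images of $\nu_0$ under these two maps are $v\,d\xi$ and $w\,d\xi$. Thus $v=w$.
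\end{proof}

\begin{thm}\label{thm:C}
Assume {\rm(C)}.
\begin{itemize}
\item[\rm(i)] If $\kappa(\xi,\eta)=\sg_1^2\exp(-\la|\xi-\eta|^2)$ with $\sg_1\ne0$ and $\la>0$, then every nonnegative signal is reconstructible from $(1,\xi_1,\dots,\xi_n)$.
\item[\rm(ii)] Let $m>n/\beta$ be an integer, and let $\mu$ be a Gaussian measure on $H$ with injective covariance operator. For each signal $x$ and for $\mu^{\otimes m}$-almost every $(g_1,\dots,g_m)$, the signal is reconstructible from $(1,\xi_1,\dots,\xi_n,g_1,\dots,g_m)$.
\end{itemize}
In particular, $2n+2$ sensors suffice in {\rm(ii)} when $\kappa$ is Lipschitz.
\end{thm}

\begin{proof}
By Lemmas~\ref{lem:crit} and~\ref{lem:sepC}, it suffices to show that $\PP(x_t\in\CR_h)=1$ for almost every $t$.

(i) Clearly $0\in\CR_h$. For $v\ge0$ with $v\ne0$, the vector $(Q(\xi_iv)/Qv)_{i\le n}$ at the point $\xi$ is the gradient at $z=2\la\xi$ of
\[
z\mapsto\log\int_\CO e^{z\cdot\eta-\la|\eta|^2}v(\eta)\,d\eta.
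\]
This function is strictly convex, so $\mathbf q_v$ is injective.

(ii) We use a covering argument of the kind found in probabilistic embedding theorems \cite{BGS}. Fix $v\in H$ and $\xi\in\operatorname{supp}v$. For $\xi'\in\operatorname{supp}v\setminus\{\xi\}$, put
\[
f_{\xi'}=v\,\big(\kappa(\xi',\cdot)-\kappa(\xi,\cdot)\big).
\]
The second factor is continuous, and its values at $\xi'$ and $\xi$ differ by $|e(\xi')-e(\xi)|^2>0$. Hence $f_{\xi'}\ne0$ in $H$. Also, $\xi'\mapsto f_{\xi'}$ is $\beta$-H\"older continuous. On the compact set $D_j=\{\xi'\in\operatorname{supp}v:|\xi'-\xi|\ge1/j\}$, the variance of $\qv{g_i,f_{\xi'}}$ is therefore bounded away from zero.

Take a $\dl$-net of $D_j$ with $O(\dl^{-n})$ points. Suppose that $\max_i|g_i|\le j$ and that $\mathbf q_v(\xi')=\mathbf q_v(\xi)$ for some $\xi'\in D_j$. Then $\max_i|\qv{g_i,f_{\xi''}}|\le Cj\dl^\beta$ at some point $\xi''$ of the net. This has probability $O(\dl^{m\beta-n})$, which tends to zero with $\dl$. So $\xi$ is almost surely not double.

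Fubini's theorem in $\xi$ shows that $v\in\CR_h$ for almost every $(g_1,\dots,g_m)$. A second use of Fubini's theorem, with $v=x_t(\omega)$ and the measure $dt\otimes\PP$, finishes the proof.
\end{proof}

\section{Partially observed controls}\label{sec:control}

\subsection{The cost of partial observation}
Let $\{\CF_t\}$ be generated by $W$, $B$, and $N$. In the spirit of \cite{QYCZ}, consider the system
\begin{equation}\label{ctrl}
\left\{
\begin{aligned}
dx_t&=[Ax_t+F(x_t,u_t)]dt+G(x_t)\,dW_t+\int_\Xi\Theta(x_{t-},u_t,\al)\wdt N(d\al,dt),\\
dy_t&=-g(x_t,u_t,y_t,z_t,r_t,\gamma_t)\,dt+z_t\,dW_t+r_t\,dB_t+\int_\Xi\gamma_t(\al)\wdt N(d\al,dt),
\end{aligned}
\right.
\end{equation}
where $y$ is finite-dimensional and $y_T=f(x_T)$. The cost is
\[
J(u)=\EE\Big[\int_0^TL(x_t,u_t,y_t,z_t,r_t,\gamma_t)\,dt+\phi(x_T)\Big]+\psi(y_0).
\]

\begin{ass}\label{ass:ctrl}
The initial state $x_0\in L^\infty(\CO)$ is deterministic. Controls are predictable and take values in a nonempty set $\CU$ that is bounded in $L^\infty(\CO)$ and closed in $H$. The coefficients $F$ and $\Theta$ act pointwise in $\xi$. The function $F:\rr^2\to\rr$ is Lipschitz. The function $\Theta$ is measurable, $\Theta(\cdot,\cdot,\al)$ has Lipschitz constant at most $\rho(\al)$, and $|\Theta(0,0,\al)|\le\rho(\al)$. The maps $g$ and $f$ are Lipschitz in the natural Hilbert norms, $L$ and $\phi$ are continuous with at most quadratic growth, and $\psi$ is continuous.
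\end{ass}

Under Assumptions~\ref{ass} and~\ref{ass:ctrl}, every control produces a unique solution, and $J$ is continuous for the norm of $L^2(\Omega\times[0,T];H)$. This follows from the standard Lipschitz estimates for the two equations \cite{PZ,TL}. The state is a signal. Indeed, the inequalities used in Lemma~\ref{lem:holder} give, for the Picard iterates,
\[
[x_t^{(i+1)}]_p^p\le C+C\int_0^t(t-s)^{-1/2}\,[x_s^{(i)}]_p^p\,ds,
\]
and \eqref{mom} follows.

A \emph{sampled state feedback} consists of a grid $0=t_0<\dots<t_k=T$, a finite set $\CU_0\subset\CU$, and Borel maps $\upsilon_i$ with values in $\CU_0$. It applies $u_t=\upsilon_i(x_{t_0},\dots,x_{t_i})$ on $(t_i,t_{i+1}]$. A \emph{sampled output feedback} uses $Y^\e_{t_0},\dots,Y^\e_{t_i}$ instead. Both closed loops are solved one interval at a time. Let $V_{\rm state}$ and $V_\e$ be the infima of $J$ over the two classes.

\begin{thm}\label{thm:value}
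Let Assumption~\ref{ass:ctrl} hold. Under {\rm(W)}, let $h$ be as in Theorem~\ref{thm:W}. Under {\rm(C)}, let $h$ be as in Theorem~\ref{thm:C}{\rm(ii)}, outside a null set that depends on the control problem. Then
\[
\limsup_{\e\to0}V_\e\le V_{\rm state}.
\]
If $\psi=0$ and $L$ depends only on $(x,u)$, then $\lim_{\e\to0}V_\e=V_{\rm state}=\inf_uJ(u)$, where the infimum is over all predictable controls.
\end{thm}

\begin{proof}
Take a minimizing sequence of sampled state feedbacks. Their states do not depend on $h$. So all of them are reconstructible from $h$, after countably many null sets have been discarded under (C). Let $u$ be one of these feedbacks, with decisions $U_i\in\CU_0$, and define $Y^\e$ by \eqref{ob} along its state.

Each $U_i$ is almost surely a function of $(Y_s^0)_{s\le t_i}$. Let $\mathbf 1_{U_i}\in\rr^{\CU_0}$ be its indicator vector, and fix $\eta>0$. By martingale convergence and the density of continuous functions, there are continuous functions $c_i$ of finitely many samples taken up to time $t_i$ such that
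\[
\PP\big(\max_i|c_i(Y^0)-\mathbf 1_{U_i}|_\infty<\tfrac14\big)>1-\eta.
\]
For small $\e$, the event $\Omega_\e=\{\max_i|c_i(Y^\e)-\mathbf 1_{U_i}|_\infty<\frac12\}$ then has probability at least $1-2\eta$.

Let $u^\e$ be the output feedback that, at time $t_i$, evaluates $c_i$ on its own observation and selects a largest coordinate. It is a sampled output feedback on a finer grid. By induction on $i$ and pathwise uniqueness, on $\Omega_\e$ it produces the same states, observations, and decisions as $u$. Hence $\EE\int_0^T|u_t^\e-u_t|^2dt\le C\eta$. The continuity of $J$ gives $\limsup_\e V_\e\le J(u)$, which proves the first claim.

For the second claim, recall that piecewise constant controls with finitely many values are dense among all controls \cite[Lemma 3.2.6]{Kry}. For a fixed grid and a fixed $\CU_0$, the sequence $(x_{t_i})$ is a controlled Markov chain with finitely many actions and an additive cost. Backward induction gives a Borel state feedback that is optimal among all such adapted controls. Thus $V_{\rm state}=\inf_uJ(u)\le V_\e$.
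\end{proof}

The argument gives no rate in $\e$. The next result involves no limit in $\e$.

\subsection{Stabilization at a fixed noise level}
Let $\CO=(0,1)$ and $E=H$, and consider
\begin{equation}\label{lin}
dx_t=(Ax_t+cx_t+\mathsf Bu_t)\,dt+\sg_1x_t\,dW_t,\qquad x_0\in H.
\end{equation}
Here $c\in\rr$, $\sg_1\ne0$, $U$ is a separable Hilbert space, and $\mathsf B\in\CL(U,H)$. Fix $\mathsf K\in\CL(H,U)$. For $\mathbf v=(v,w)\in H^2$, let $x^{\mathbf v}$ solve \eqref{lin} with $x_0=v$ and $u_t=\mathsf KS_tw$, and let $\zeta^{\mathbf v}$ be its exact output. Picard iteration, with the bound $|p_t(\xi,\cdot)|\le Ct^{-1/4}$, gives for $0<t\le1$
\begin{equation}\label{linest}
\|x_t^{\mathbf v}\|_p+t^{1/4}[x_t^{\mathbf v}]_p\le C_p|\mathbf v|,\qquad\|x_t^{\mathbf v}-S_tv\|_2\le Ct^{1/4}|\mathbf v|.
\end{equation}

For $\tau\in(0,1]$, an \emph{estimator} is a Lipschitz, positively homogeneous map $R:L^2(0,\tau;\rr^d)\to H$ that depends only on the integrals of its argument over the intervals of some dyadic partition of $[0,\tau]$. The estimators form a linear space.

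\begin{prop}\label{prop:unif}
Let $h$ be as in Theorem~\ref{thm:W}{\rm(i)} or {\rm(ii)}. For all $\tau\in(0,1]$ and $\eta>0$, there is an estimator $R$ such that
\[
\|R(\zeta^{\mathbf v})-x_\tau^{\mathbf v}\|_2\le\eta\,|\mathbf v|\qquad\text{for all }\mathbf v\in H^2.
\]
\end{prop}

\begin{proof}
\textbf{Step 1: Reduction to random data.} Let $\mathbb B$ be the closed unit ball of $H^2$. With the weak topology it is compact and metrizable. We have
\[
\|x_t^{\mathbf v}\|_2^2\le C|S_tv|^2+C\int_0^t|S_sw|^2ds+C\int_0^t(t-s)^{-1/2}\|x_s^{\mathbf v}\|_2^2\,ds.
\]
If $\mathbf v$ runs through a weakly null sequence, the first two terms tend to zero, since $S_t$ is compact for $t>0$. By Fatou's lemma and the singular Gr\"onwall inequality, $\|x_t^{\mathbf v}\|_2\to0$ boundedly for every $t>0$. As $x^{\mathbf v}$ is linear in $\mathbf v$, the risk
\[
\mathcal E(R,\mathbf v)=\|R(\zeta^{\mathbf v})-x_\tau^{\mathbf v}\|_2^2
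\]
is continuous on $\mathbb B$.

Thus $\int\mathcal E(R,\cdot)\,d\mu$ is convex in $R$, and it is continuous and affine in $\mu$ on the compact convex set of probability measures on $\mathbb B$. Fan's minimax theorem \cite{Fan} gives
\[
\inf_R\max_{\mathbf v\in\mathbb B}\mathcal E(R,\mathbf v)=\sup_\mu\inf_R\int_{\mathbb B}\mathcal E(R,\mathbf v)\,\mu(d\mathbf v).
\]
By homogeneity, it remains to show that the inner infimum on the right is zero.

\textbf{Step 2: Homogeneous reconstruction.} Let $\mathbf v$ have law $\mu$ and be independent of $W$, and write $x$ and $\zeta$ for the state and the output. By \eqref{linest}, $x$ is a signal on $[\tau/2,\tau]$. Since $a(r)=\sg_1^2r^2$, the space $\CA_h$ is spanned by homogeneous functionals, and $\Ga$ adds degrees. Hence \eqref{cov} remains true for these functionals when $x$ is replaced by $\la x$, for any random variable $\la\ge0$.

Let $|\zeta|$ be the norm of $\zeta$ in $L^2(0,\tau;\rr^d)$. Take first $\la=\mathbf 1_{\{\zeta=0\}}$. Then every element of $\CA_h$ vanishes at $\la x_\tau$, so $x_\tau=0$ on $\{\zeta=0\}$ by Theorem~\ref{thm:W}. Next take $\la=|\zeta|^{-1}\mathbf 1_{\{\zeta\ne0\}}$. The proof of Lemma~\ref{lem:crit} shows that $\la x_\tau$ is a Borel function of $\la\zeta$. Thus, on $\{\zeta\ne0\}$,
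\[
x_\tau=|\zeta|\,R_0(\zeta/|\zeta|)
\]
for a Borel map $R_0$ on the unit sphere.

The map $R_0$ is square integrable for the finite measure $\EE[\,|\zeta|^2;\ \zeta/|\zeta|\in\cdot\,]$. Approximate it in that space by a bounded Lipschitz map $R_1$. The map $z\mapsto|z|R_1(z/|z|)$ is Lipschitz and positively homogeneous. Composing it with averaging over a fine dyadic partition gives an estimator with arbitrarily small risk.
\end{proof}

Given $\tau$ and $R$, we define a controller as follows. Put $\hat x_0=0$. Obtain $\hat x_{i+1}$ by applying $R$ on $[i\tau,(i+1)\tau]$, with the increments of $Y^\e$ in place of the integrals of $\zeta$. Apply
\begin{equation}\label{law}
u_t=\mathsf KS_{t-i\tau}\hat x_i,\qquad i\tau<t\le(i+1)\tau.
\end{equation}

\begin{thm}\label{thm:stab}
Let $h$ be as in Theorem~\ref{thm:W}{\rm(i)} or {\rm(ii)}. Suppose that the state feedback $u=\mathsf Kx$ in \eqref{lin} gives $\|x_t\|_2\le C_0e^{-\omega t}|x_0|$ for all $x_0\in H$, and let $0<\omega'<\omega$. Then there are $\tau$, $R$, and $C$ such that the output feedback \eqref{law} gives
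\[
\|x_t\|_2\le C\big(e^{-\omega't}|x_0|+\e\big)\qquad\text{for all }t\ge0,\ x_0\in H,\ \e\ge0.
\]
\end{thm}

\begin{proof}
Take $R$ from Proposition~\ref{prop:unif} with $\eta=\tau^{1/4}$. Put $n_i=\|x_{i\tau}\|_2$ and $e_i=\|x_{i\tau}-\hat x_i\|_2$, and let $\Delta_t=S_{t-i\tau}\hat x_i-x_t$ on $(i\tau,(i+1)\tau]$. Condition on $\CF_{i\tau}$, and use \eqref{linest} and the Lipschitz property of $R$. This gives
\[
e_{i+1}\le\eta(2n_i+e_i)+C_R\,\e,\qquad\|\Delta_t\|_2\le e_i+C\eta(2n_i+e_i).
\]
The state solves the state feedback equation with the additional drift $\mathsf{BK}\Delta_t$. By linearity and the stochastic Fubini theorem, it is the state feedback solution started from $x_0$, plus the integral over $s$ of those started at time $s$ from $\mathsf{BK}\Delta_s$. Hence
\[
\|x_t\|_2\le C_0e^{-\omega t}|x_0|+C_0\|\mathsf{BK}\|\int_0^te^{-\omega(t-s)}\|\Delta_s\|_2\,ds.
\]

Let $\mathsf w(t)=e^{-\omega't}|x_0|+\e$, which we may assume to be positive. Note that $\mathsf w(s)\le e^{\omega'(t-s)}\mathsf w(t)$ for $s\le t$. For finite $T$, the numbers $\mathsf n=\sup_{t\le T}\|x_t\|_2/\mathsf w(t)$ and $\mathsf e=\max_{i\tau\le T}e_i/\mathsf w(i\tau)$ are finite. The bounds above give
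\[
\mathsf e\le1+C_R+C_1\eta(\mathsf n+\mathsf e),\qquad\mathsf n\le C_0+C_1\mathsf e+C_1\eta(\mathsf n+\mathsf e),
\]
where $C_1$ does not depend on $\tau$, $R$, $T$, $x_0$, or $\e$. Choose $\tau$ so that $C_1(2+C_1)\eta\le\frac12$. Then $\mathsf n+\mathsf e\le2C_0+2(1+C_1)(1+C_R)$ for every $T$.
\end{proof}

The controller \eqref{law} is nonlinear, and in general it has to be. Call an output feedback \emph{affine} if
\[
u_t=u_t^0+\int_0^tk(t,s)\,dY_s^\e,
\]
where $u_t^0\in U$ and $k(t,s)\in\CL(\rr^d,U)$ are deterministic, measurable, and locally bounded.

\begin{thm}\label{thm:lin}
For every $d$, $h\in H^d$, and $c\in\rr$, there is $\sg_*<\infty$ with the following property. If $|\sg_1|\ge\sg_*$, $\e>0$, and $x_0\ne0$, then $\EE|x_t|^2$ grows at least exponentially in \eqref{lin}, for every $\mathsf B$ and every affine output feedback.
\end{thm}

\begin{proof}
Put $m(s,\xi)=\EE\,x_s(\xi)^2$.

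\textbf{Step 1: A duality bound.} Fix $t$. Let $f\in L^2((0,t)\times\CO)$ be deterministic with $\iint f^2/m<\infty$, where $0/0=0$. Put $z_s=\int_0^se^{c(s-r)}S_{s-r}f_r\,dr$ and
\[
\Lambda=\sg_1^{-1}\int_0^t\qv{f_sx_s/m(s,\cdot),dW_s}-\e^{-1}\int_0^t\qv{h,z_s}\cdot dB_s.
\]
By the It\^o isometry, $\bar x_s=\EE[\Lambda x_s]$ and $\bar u_s=\EE[\Lambda u_s]$ satisfy
\[
\bar x_s-z_s=\int_0^se^{c(s-r)}S_{s-r}\mathsf B\bar u_r\,dr,\qquad\bar u_s=\int_0^sk(s,r)\qv{h,\bar x_r-z_r}\,dr.
\]
Gr\"onwall's inequality gives $\bar x=z$ on $[0,t]$. By the Cauchy--Schwarz inequality, for almost every $\xi$,
\begin{equation}\label{dual}
z_t(\xi)^2\le m(t,\xi)\Big[\sg_1^{-2}\int_0^t\!\!\int_0^1\frac{f^2}m\,d\eta\,ds+\e^{-2}\int_0^t|\qv{h,z_s}|^2ds\Big].
\end{equation}

\textbf{Step 2: Positivity.} Take $f=\min(m,1)\mathbf 1_{s\le1/2}$, which is not zero because $x_0\ne0$. The Neumann kernel is continuous and strictly positive. So \eqref{dual} shows that
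\[
m_i:=\inf_{t\in[i,i+1]}\operatorname{ess\,inf}_\xi m(t,\xi)
\]
lies in $(0,\infty)$ for every $i\ge1$.

\textbf{Step 3: Growth.} The functions $\chi\in D(A)$ with $\qv{h,\chi}=0$ have no common zero in $[0,1]$. Otherwise a point evaluation on $D(A)$ would be a linear combination of the $\qv{h_j,\cdot}$, and hence bounded for the norm of $H$. By compactness, there are finitely many such functions $\chi_l$ with $\max_l|\chi_l|\ge1$ on $[0,1]$.

Apply \eqref{dual} to $z_s=(s-t+1)^+\chi_l$. The corresponding $f=\dot z-(A+c)z$ is supported in $[t-1,t]$, and $\iint f^2\le C_*$ with $C_*$ depending only on $h$ and $c$. The last term in \eqref{dual} vanishes. Hence
\[
m_i\ge\sg_1^2C_*^{-1}\min(m_{i-1},m_i),\qquad i\ge2.
\]
Put $\sg_*^2=2C_*$. Since $0<m_i<\infty$, we get $m_i\ge2m_{i-1}$. Finally, $\EE|x_t|^2\ge m_i$ for $t\in[i,i+1]$.
\end{proof}

\begin{rem}
Take $\mathsf B=I$, $h=(1,\xi)$, $|\sg_1|\ge\sg_*$, and any $\e>0$. The state feedback $\mathsf K=-\la I$ is stabilizing for large $\la$. Theorem~\ref{thm:stab} then provides a sampled controller with finite memory that keeps the second moment bounded. By Theorem~\ref{thm:lin}, no affine controller with the same sensors does so from any nonzero initial state.
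\end{rem}

\end{document}
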